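\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\title{Bounds on sample pruning for policy evaluation in Markov environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Likelihood ratio estimators evaluate a whole class of policies from one set of
histories, at the price of storing that set and reading it at every query. We
ask how many of the histories have to be kept. Fix an analytic policy class
with $k$ parameters and action probabilities bounded away from zero. For
horizon $T$, nonnegative returns and $\epsilon\ge e^{-T}$, we show that every
sample contains $O((T\log\frac1\epsilon)^{k/2})$ histories which, with positive
weights, reproduce the estimate of every policy within a factor $1\pm\epsilon$.
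The environment and the sampling policies are arbitrary. The bound is optimal up
to a constant factor, jointly in $T$ and $\epsilon$. If reweighting is not
allowed, the answer for additive error and a uniform mixture of sampling
policies is $\Theta(T^{k/2}/\epsilon)$.
\end{abstract}

\section{Introduction}

An agent that has recorded its interactions with an environment can estimate the
value of a policy it never tried, by weighting each recorded return with a
likelihood ratio. This needs no model and works under partial observability. Its
drawback is that the estimator consists of the entire record. An optimizer that
asks about many policies goes through every history many times, and an agent
that reports to a remote computer has to send all of them.

Kearns, Mansour and Ng~\cite{KMN} bounded the amount of experience that gives
uniformly good estimates over a policy class. Peshkin and Mukherjee~\cite{PM}
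related the largest likelihood ratio to the minimax regret of sequence
prediction, which gives ratios of order $T^{k/2}$ for classes with $k$
parameters. They end by suggesting that a large sample might be pruned to a few
representative histories, without saying how few. Later work on sample
complexity counts the histories to be {\em collected}, and Mutti et
al.~\cite{Mutti} compress the set of policies. We know of no determination of
the number of histories to be {\em kept}.

General methods for shortening a sum give partial answers. Carath\'eodory's
theorem is exact, but keeps as many terms as the dimension of their span. This
is of order $T^k$ for look-up tables and can be unbounded for softmax policies.
Sensitivity sampling~\cite{LS} and sparsification in convex
cones~\cite{Saunderson} give relative error with $\epsilon^{-2}$ terms, times a
complexity parameter that has to be bounded separately. The recent coresets for
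softmax attention~\cite{LAK,Cohen} treat sums of exponentials. Their size is
linear in $1/\epsilon$ and exponential in the range of the exponents, which here
is proportional to the horizon.

The closest results concern Gaussian kernels. Ma, Wu and Yang~\cite{MWY},
sharpening Zhang~\cite{Zhang}, determine how many components approximate a
one-dimensional Gaussian mixture with means in $[-M,M]$, in total variation and
related divergences. Over a wide range the answer is of order
$M\sqrt{\log(1/\epsilon)}$, which for $M=\sqrt T$ is our rate at $k=1$. We
borrow two ideas from that work: local moment matching for the upper bound, and
the rank of a moment matrix for the lower bound. Tai~\cite{Tai} uses discrepancy
theory to obtain unweighted coresets of size $O(1/\epsilon)$ for Gaussian kernel
sums in fixed dimension. Neither result gives uniform relative error. Both also
use that the terms are translates of one function, while the likelihood of a
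history may have ridges and several modes, placed by the environment.

In this paper we determine the size of a pruned sample up to constant factors.
With weights it is $(T\log\frac1\epsilon)^{k/2}$, for relative error and for any
data (Theorem~\ref{weighted}). Without weights it is $T^{k/2}/\epsilon$, for
additive error and a uniform mixture of sampling policies (Theorem~\ref{plain}).
Both bounds are matched from below (Theorems~\ref{lower} and~\ref{lowerplain}).
Moreover, for look-up tables and $e^{-T}\le\epsilon\le1/T$, a pruned sample is
within a constant factor of the shortest possible description of the values, in
any format.

Section~\ref{sparse} explains where the difficulty lies, and
Section~\ref{notation} fixes the notation. Section~\ref{covering} contains the
geometric argument. The pruning procedure and the bounds are in
Section~\ref{bounds}.

\section{Sample Pruning as Sparse Approximation}
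\label{sparse}

With nonnegative returns, the estimated value surface is a sum $f=\sum_if_i$ of
positive functions of the policy parameter, one for each rewarded history.
Pruning replaces it by $\sum_i\lambda_if_i$, with most $\lambda_i$ equal to
zero.

Relative error is the natural requirement. If reward is rare, all the values to
be compared may be exponentially small in $T$. If the sampling policy is poor,
the estimates may range over exponentially many scales. The normalized estimator
is a quotient of two such sums, and relative control of the sums is what
preserves it.

For additive error one can cut the parameter space into cubes of side about
$T^{-1/2}$ and match Taylor coefficients on each. For relative error this
argument fails. The function $\log f$ can turn sharply where one group of
histories takes over from another, and resolving such a turn takes cells of
width $1/T$. Cubes that small number $T^k$. We will see, however, that $\log f$
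becomes convex when a quadratic is added. A convex function cannot turn sharply
everywhere, and about $T^{k/2}$ cells are enough if their shapes are fitted to
the data.

\section{Background and Notation}
\label{notation}

\paragraph{History}
The environment is a partially observable Markov decision process with finitely
many actions. A history $h$ has at most $T$ steps and a return
$R(h)\in[-1,1]$. Policies $\pi_\theta$ are indexed by $\theta\in Q=[0,1]^k$ and
may depend on the whole past. The probability of a history factors as
$\Pr(h_e)\,p_\theta(h)$, where $p_\theta(h)$ is the product of the action
probabilities and $\Pr(h_e)$ does not depend on the policy~\cite{PM}. The value
$V(\theta)$ is the expected return.

\paragraph{Estimator}
Given histories $h_1,\dots,h_N$, write $R_i=R(h_i)$ and
$w_i(\theta)=p_\theta(h_i)/p_i'$. Here $p_i'>0$ is the product of the action
probabilities under the policy that generated $h_i$. For $\lambda\in\RR_+^N$ put
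$$
\hat V_\lambda(\theta)=\frac1N\sum_i\lambda_iR_iw_i(\theta),\qquad
\hat V^{\rm wis}_\lambda(\theta)=
\frac{\sum_i\lambda_iR_iw_i(\theta)}{\sum_i\lambda_iw_i(\theta)} .
$$
The all-ones vector $\one$ gives the usual and the normalized importance
sampling estimators, $\hat V$ and $\hat V^{\rm wis}$. The {\em size} of
$\lambda$ is its number of nonzero entries.

\paragraph{Policy class}
Fix $0<\rho\le1$. Let $Q^+=[-\rho,1+\rho]^k$ and
$\Omega=\{x+iy:x\in Q^+,\ |y|\le\rho\}$, where $|\cdot|$ is the Euclidean norm.
For $\tau\ge1$, let $\FF_\tau$ be the set of functions that are holomorphic near
$\Omega$, positive on $Q^+$, and satisfy
\begin{equation}
\label{cone}
|\nabla f(x)|\le\tau f(x),\qquad |f(x+iy)|\le e^{\tau|y|^2}f(x)
\qquad(x+iy\in\Omega).
\end{equation}
This set is closed under positive linear combinations, and
$\FF_\tau\cdot\FF_{\tau'}\subset\FF_{\tau+\tau'}$.

\begin{definition}
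A policy class is {\em regular} if, for some $\rho$ and $B\ge1$, the policies
$\pi_\theta$ are defined on $Q^+$ and $\theta\mapsto p_\theta(h)$ belongs to
$\FF_{BT}$ for every $T$ and every history $h$ of at most $T$ steps.
\end{definition}

\begin{lemma}
Suppose that the logarithms of the action probabilities extend to uniformly
bounded holomorphic functions on a fixed complex neighborhood of $Q$. Then the
class is regular. The same holds for finite state controllers with unrecorded
memory whose initial, transition and action probabilities have this property.
\end{lemma}
\begin{proof}
For small $\rho$, Cauchy's estimates bound the first and second derivatives of
each such logarithm $\ell$ on $\Omega$, uniformly. In the expansion
$\ell(x+iy)=\ell(x)+iy\cdot\nabla\ell(x)+O(|y|^2)$ the linear term is imaginary.
Hence $e^\ell\in\FF_B$ for a constant $B$. Now $p_\theta(h)$ is a product of
$O(T)$ such factors, or a sum of such products over memory paths. \qed
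\end{proof}

The lemma covers softmax policies with bounded features of the past, and fixed
feed-forward networks with analytic activations, bounded inputs and a softmax
output. It also covers the {\em table class} $\Pi_k$. This class has two actions
and $k$ observations, and plays action $1$ on observation $j$ with probability
$q_j\in[\underline c,1-\underline c]$, for a fixed $0<\underline c<1/2$. We
parametrize it affinely.

\paragraph{Constants}
Throughout, $L=\log(1/\epsilon)\ge1$. Constants $c,C$ and those in $O(\cdot)$
depend only on the class, including $k$. They do not depend on $T$, $N$,
$\epsilon$, the environment or the data.

\section{Covering}
\label{covering}

\paragraph{Cells}
Let $F:\RR^k\to\RR$ be convex and $1$-Lipschitz, and let $0<r\le1$. Define
$$
M(x)=\{v:\ |v|\le r,\quad F(x+v)+F(x-v)-2F(x)\le r^2\}.
$$
This is a symmetric convex body, and $F$ is within $r^2$ of an affine function
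on $x+M(x)$. These cells are a version of Macbeath regions~\cite{Macbeath}. The
next lemma is a form, for functions, of the economical coverings used in
polytope approximation, where counting through polar volumes is due to Arya et
al.~\cite{AAFM}. We give a direct proof, using Minty's change of
variables~\cite{Minty}.

\begin{lemma}
\label{cover}
Let $\beta=1/(8k)$. There are $O(r^{-k})$ points $x_j\in Q$ such that the sets
$x_j+\beta M(x_j)$ cover $Q$. The constant depends only on $k$.
\end{lemma}
\begin{proof}
For a given $x$, choose a subgradient $g_0$ at $x$ and put
$G(x')=F(x')-F(x)-g_0\cdot(x'-x)$. Then $G\ge0$ everywhere, and $G\le r^2$ on
$x+M(x)$.

{\em Nearby cells are comparable.} If $y\in x+\frac12M(x)$ and
$v\in\frac12M(x)$, then $G(y+v)+G(y-v)-2G(y)\le2r^2$. The left side is convex in
$v$ and vanishes at $0$, so $v/2\in M(y)$. Thus $M(x)\subset4M(y)$. If moreover
$y\in x+\frac18M(x)$, then $x\in y+\frac12M(y)$, and the roles can be exchanged.
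Hence
\begin{equation}
\label{engulf}
y\in x+\tfrac18M(x)\quad\Longrightarrow\quad
\tfrac14M(x)\subset M(y)\subset4M(x).
\end{equation}

{\em A small cell has many approximate slopes.} Let
$$
S(x)=\{g:\ F(x')\ge F(x)+g\cdot(x'-x)-r^2\ \mbox{ for all }x'\}.
$$
This is a compact convex subset of the unit ball. Let $K(x)$ be its closed
$r$-neighborhood. We claim that for each $v$ on the boundary of $M(x)$ there are
$g,g'\in K(x)$ with $(g-g')\cdot v\ge r^2/2$.

This is clear if $|v|=r$. Otherwise $G(x+v)+G(x-v)=r^2$, and by symmetry we may
assume $G(x+v)\ge r^2/2$. Then $G(x+tv)\ge(t-1)r^2/2$ for all real $t$, by
nonnegativity for $t\le1$ and by convexity for $t\ge1$. The Hahn--Banach theorem
extends this bound to an affine minorant $\gamma\cdot(x'-x)-r^2/2$ of $G$, with
$\gamma\cdot v=r^2/2$. Both $g_0$ and $g_0+\gamma$ lie in $S(x)$, which proves
the claim.

By John's theorem there are a point $g_1$ and a centered ellipsoid $E$ with
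$g_1+E\subset K(x)\subset g_1+kE$. The claim says that the support function of
$E$ is at least $r^2/(4k)$ on the boundary of $M(x)$. So $M(x)$ contains
$\frac{r^2}{4k}E^\circ$, where $E^\circ$ is the polar ellipsoid. Since
$\vol E\cdot\vol E^\circ$ depends only on $k$,
\begin{equation}
\label{mahler}
\vol M(x)\cdot\vol K(x)\ge c\,r^{2k}.
\end{equation}

{\em There are few approximate slopes in total.} Consider the compact set
$Z=\{(x,g):x\in[-1,2]^k,\ g\in K(x)\}$. Adding two of the inequalities that
define $S$ shows that, for $(x,g)$ and $(x',g')$ in $Z$,
$$
(g-g')\cdot(x-x')\ge-2r^2-2r|x-x'| .
$$
If $x+g=x'+g'$, the left side is $-|x-x'|^2$, and so $|x-x'|\le3r$. The map
$(x,g)\mapsto(x,x+g)$ preserves volume, and $x+g\in[-3,4]^k$. By Fubini's
theorem, $\vol Z\le(21r)^k$.

{\em Counting.} As long as $Q$ is not covered, choose a new $x_j\in Q$ outside
all earlier sets $x_i+\beta M(x_i)$. The sets $Y_j=x_j+\frac\beta{17}M(x_j)$ are
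disjoint. Indeed, if $Y_i$ and $Y_j$ met for $i<j$, then (\ref{engulf}) would
give $M(x_j)\subset16M(x_i)$, and hence $x_j\in x_i+\beta M(x_i)$. For
$y\in Y_j$, (\ref{engulf}) and (\ref{mahler}) give
$\vol K(y)\ge c\,r^{2k}/\vol Y_j$, with a new constant. So the part of $Z$ above
each $Y_j$ has volume at least $c\,r^{2k}$, and the process stops after
$O(r^{-k})$ steps. \qed
\end{proof}

\paragraph{Moments}
On a single cell we match Taylor coefficients. One extra equation keeps the new
weights from enlarging the remainder.

\begin{lemma}
\label{moments}
Fix $\kappa>0$. Let $\phi_1,\dots,\phi_N$ be holomorphic near the closed unit
polydisc of $\mathbb C^k$ and real at real points, with
$\sum_i|\phi_i|\le e^{\kappa L}$ on the polydisc. There is a subspace
$W\subset\RR^N$ of codimension $O(L^k)$ such that every nonnegative
$\lambda\in\one+W$ satisfies $|\sum_i(\lambda_i-1)\phi_i|\le e^{-2L}$ on
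$[-\frac18,\frac18]^k$.
\end{lemma}
\begin{proof}
Write $\phi_i(\zeta)=\sum_\alpha c_{i\alpha}\zeta^\alpha$, and let $|\alpha|$
denote total degree. Cauchy's formula gives
$\sum_i|c_{i\alpha}|\le e^{\kappa L}$. Put $d=\lceil(\kappa+2)L\rceil+k+1$ and
$e_i=\sum_{|\alpha|>d}|c_{i\alpha}|8^{-|\alpha|}$. Since
$\sum_\alpha2^{-|\alpha|}=2^k$,
$$
\sum_ie_i\le e^{\kappa L}4^{-d}2^k\le\tfrac12e^{-2L}.
$$
Let $W$ be the orthogonal complement of $(e_i)_i$ and of the vectors
$(c_{i\alpha})_i$ with $|\alpha|\le d$. For nonnegative $\lambda\in\one+W$ the
terms of degree at most $d$ cancel. The rest is at most
$\sum_i(\lambda_i+1)e_i=2\sum_ie_i$. \qed
\end{proof}

We now combine the two lemmas.

\begin{lemma}
\label{main}
Let $f_1,\dots,f_N\in\FF_\tau\cup\{0\}$ and $f=\sum_if_i$. There is a subspace
$W\subset\RR^N$ of codimension $O\big((L(\tau+L))^{k/2}\big)$ such that every
nonnegative $\lambda\in\one+W$ satisfies
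$|\sum_i\lambda_if_i-f|\le\epsilon f$ on $Q$.
\end{lemma}
\begin{proof}
We may assume $f\ne0$, so that $f\in\FF_\tau$. Replacing $\tau$ by $\tau+L$, we
may also assume $L\le\tau$. As $y\to0$,
$$
\log|f(x+iy)|=\log f(x)-\tfrac12\,y^\top\nabla^2\log f(x)\,y+O(|y|^3),
$$
so (\ref{cone}) implies $\nabla^2\log f\succeq-2\tau I$. With $b=5\sqrt k$, the
function
$$
F(x)=\frac{\log f(x)+\tau|x|^2}{b\tau}
$$
is therefore convex and $1$-Lipschitz on $Q^+$. Extend it to $\RR^k$ as the
supremum of its tangent planes. Lemma~\ref{cover} with $r=\rho\sqrt{L/\tau}$
gives $O((\tau/L)^{k/2})$ cells.

Fix one cell, with center $x$, and let $\gamma=\nabla\log f(x)$. For
$v\in M(x)$ we have $0\le F(x+v)-F(x)-\nabla F(x)\cdot v\le r^2$ and
$\tau|v|^2\le\tau r^2\le L$. Hence
\begin{equation}
\label{flat}
e^{-L}\le\frac{f(x+v)\,e^{-\gamma\cdot v}}{f(x)}\le e^{bL}\qquad(v\in M(x)).
\end{equation}
John's theorem for symmetric bodies gives a linear map $U$ with
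$U[-1,1]^k\subset M(x)\subset kU[-1,1]^k$. Define
$$
\phi_i(\zeta)=\frac{f_i(x+U\zeta)\,e^{-\gamma\cdot U\zeta}}{f(x)} .
$$
For $\zeta$ in the unit polydisc, the real and imaginary parts of $U\zeta$ both
lie in $M(x)$, so $x+U\zeta\in\Omega$. By (\ref{cone}) and (\ref{flat}),
$\sum_i|\phi_i|\le e^{(b+1)L}$ on the polydisc, and $\sum_i\phi_i\ge e^{-L}$ at
its real points.

Lemma~\ref{moments} thus guarantees relative error $e^{-L}$ on
$x+U[-\frac18,\frac18]^k$, which contains $x+\beta M(x)$. It costs $O(L^k)$
equations. Intersecting the subspaces of all cells gives codimension
$O((\tau L)^{k/2})$. \qed
\end{proof}

\begin{remark}
Take $L=1$ in this proof. On each cell,
$\sum_i\sup f_i/f\le e\sum_{i,\alpha}|c_{i\alpha}|8^{-|\alpha|}=O(1)$, and so
$\sum_i\sup_Qf_i/f=O(\tau^{k/2})$. In a finite environment with nonnegative
returns and $V>0$, this gives
$$
\sum_h\ \sup_{\theta\in Q}\frac{R(h)\Pr(h|\pi_\theta)}{V(\theta)}=O(T^{k/2}).
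$$
The fractions are the zero-variance sampling distributions discussed
in~\cite{PM}. Whatever the environment, their minimax regret is at most
$\frac k2\log T+O(1)$, the same bound as for the policies themselves.
\end{remark}

\section{Algorithm and Bounds}
\label{bounds}

Table~\ref{alg} gives a pruning procedure for nonnegative returns. It does not
construct the cells, which are needed only to bound the size of its output. We
assume that histories with zero return have been set aside.

\begin{table}[ht]
\caption{Sample pruning}
\label{alg}
\hrule\smallskip
{\bf Pruning stage:}
\begin{enumerate}
\item Take a grid $\Theta\subset Q$ of $O((T/\epsilon)^k)$ points that comes
within $\epsilon/(20BT)$ of every point of $Q$.
\item Form the matrix $X_{\theta i}=R_iw_i(\theta)/\sum_lR_lw_l(\theta)$, for
$\theta\in\Theta$ and $i\le N$.
\item Compute its right singular vectors $u_1,\dots,u_m$ with singular values
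above $\epsilon/(4N)$.
\item Find a vertex $\lambda$ of
$\{\lambda\ge0:\ \sum_i\lambda_i=N,\ u_l\cdot(\lambda-\one)=0\mbox{ for }l\le m\}$.
\item Discard the histories with $\lambda_i=0$.
\end{enumerate}
{\bf Estimation stage:} on input $\theta$, output $\hat V_\lambda(\theta)$.
\smallskip\hrule
\end{table}

\subsection{Pruning with Weights}

\begin{theorem}
\label{weighted}
For a regular class and any sample, there is $\lambda\ge0$ of size
$$
O\big((L(T+L))^{k/2}\big)
$$
such that, simultaneously for all $\theta\in Q$,
$$
|\hat V_\lambda-\hat V|\le\frac\epsilon N\sum_i|R_i|w_i,\qquad
|\hat V^{\rm wis}_\lambda-\hat V^{\rm wis}|\le\frac{2\epsilon}{1-\epsilon}.
$$
For nonnegative returns the first inequality reads
$|\hat V_\lambda-\hat V|\le\epsilon\hat V$. In that case the procedure of
Table~\ref{alg} achieves it, with $L$ replaced by $\log(NT/\epsilon)$ in the
size bound.
\end{theorem}
\begin{proof}
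Apply Lemma~\ref{main} to the three families $\max(R_i,0)\,w_i$,
$\max(-R_i,0)\,w_i$ and $w_i$. Let $W$ be the intersection of the three
subspaces. The polyhedron $(\one+W)\cap\RR_+^N$ is nonempty and contains no
line. It therefore has a vertex, and the size of a vertex is at most the
codimension of $W$. This gives the first inequality.

Let $s=\sum_iw_i$. The numerator and the denominator of $\hat V^{\rm wis}$ each
change by at most $\epsilon s$, and the new denominator is at least
$(1-\epsilon)s$. Since $|\hat V^{\rm wis}|\le1$, the second inequality follows.

The output of the procedure has $|\lambda-\one|\le2N$, so
$|X(\lambda-\one)|\le\epsilon/2$. Thus $\hat V_\lambda/\hat V$ is within
$\epsilon/2$ of $1$ on the grid. Its logarithm is $2BT$-Lipschitz by
(\ref{cone}), so the ratio is within $\epsilon$ of $1$ on $Q$.

The size of the output is at most $m+1$. To bound $m$, apply Lemma~\ref{main} to
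the terms $R_iw_i$ with accuracy $\epsilon'=\epsilon/(4N\sqrt{|\Theta|})$, and
call the subspace $W'$. A unit vector $x\in W'$ has $\one+x\ge0$, so
$|Xx|\le\epsilon'\sqrt{|\Theta|}=\epsilon/(4N)$. By the min-max principle, $m$
is at most the codimension of $W'$. Finally,
$\log(1/\epsilon')=O(\log(NT/\epsilon))$. \qed
\end{proof}

For $\epsilon\ge e^{-T}$ the bound is $O((T\log\frac1\epsilon)^{k/2})$. Compared
with the $T^k$ of exact reduction for tables, the exponent of the horizon is
halved. Compared with sampling methods, a power of $1/\epsilon$ becomes a power
of its logarithm. No bound on the likelihood ratios appears, so the theorem
applies even to the exponentially large samples that uniformly random actions
require.

\subsection{Pruning without Weights}

Suppose now that we may only delete histories, and must apply the ordinary
estimator to those that remain. We use the {\em uniform mixture} as the sampling
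policy: before each episode, draw $\theta'$ uniformly from $Q^+$ and follow
$\pi_{\theta'}$. Then $p_i'$ is the average of $p_\theta(h_i)$ over $Q^+$, and
every history satisfies
\begin{equation}
\label{mass}
\int_{Q^+}w_i(\theta)\,d\theta=\vol Q^+ .
\end{equation}
This is the kind of $\ell_1$ bound needed for the rounding argument of Beck and
Fiala~\cite{BF}. We recall that argument in the form we use.

\begin{lemma}
\label{round}
Let $v_1,\dots,v_N$ be real sequences with $\|v_i\|_1\le1$, and let $n\le N$.
There is a set $I$ of $n$ indices with
$\|\sum_{i\in I}v_i-\frac nN\sum_iv_i\|_\infty\le2$.
\end{lemma}
\begin{proof}
Start with $x_i=n/N$ and maintain $\sum_ix_i=n$. Suppose that $m>0$ of the $x_i$
lie strictly between $0$ and $1$. Then $m\ge2$. Call a coordinate heavy if its
absolute values in these $m$ vectors sum to more than $2$. Fewer than $m/2$
coordinates are heavy. Preserving $\sum_ix_i$ and the heavy coordinates of
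$\sum_ix_iv_i$ therefore imposes fewer than $m$ equations. Move the fractional
$x_i$ along a nonzero solution until one reaches $0$ or $1$, and repeat. A
coordinate does not change while it is heavy, and changes by at most $2$ in
total afterwards. \qed
\end{proof}

\begin{theorem}
\label{plain}
For a regular class sampled by the uniform mixture, $w_i\le CT^{k/2}$ on $Q$.
Every sample contains, for each $n\le N$, a set $I$ of $n$ histories with
$$
\sup_{\theta\in Q}\Big|\frac1n\sum_{i\in I}R_iw_i(\theta)-\hat V(\theta)\Big|
\le\frac{CT^{k/2}}n .
$$
\end{theorem}
\begin{proof}
Let $\tau=BT$ and $s=\rho/(2\sqrt{k\tau})$. Take a grid of points $x_j\in Q$,
with mesh between $s/4$ and $s/2$, such that the cubes $x_j+[-s/4,s/4]^k$ cover
$Q$. Write $w_i(x_j+s\zeta)=\sum_\alpha c_{ij\alpha}\zeta^\alpha$.

Let $z$ lie in the polydisc of radius $s$ about $x_j$. The polydisc of radius
$s$ about $z$ is contained in $\Omega$, and $\tau|y|^2\le1$ on it. The mean
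value property and (\ref{cone}) give
$$
|w_i(z)|\le m_{ij}:=\frac{e\,(4s)^k}{(\pi s^2)^k}
\int_{x_j+[-2s,2s]^k}w_i(\theta)\,d\theta .
$$
The cubes of integration have bounded overlap, so (\ref{mass}) gives
$\sum_jm_{ij}\le Cs^{-k}=O(T^{k/2})$. This proves the first claim.

By Cauchy's formula, $|c_{ij\alpha}|\le m_{ij}$. Hence the sequences
$v_i=(R_i2^{-|\alpha|}c_{ij\alpha})_{j,\alpha}$ have $\|v_i\|_1=O(T^{k/2})$.
Summing the Taylor series for $\|\zeta\|_\infty\le1/4$ gives, for any real
$a_i$,
$$
\sup_Q\Big|\sum_ia_iR_iw_i\Big|\le2^k\Big\|\sum_ia_iv_i\Big\|_\infty .
$$
Apply Lemma~\ref{round} to the rescaled $v_i$ and divide by $n$. \qed
\end{proof}

\begin{remark}
The number of histories to collect is stated in~\cite{PM} as
$T^{k/2}/\epsilon$, times entropy and confidence terms. That dependence on
$\epsilon$ cannot hold, since a single policy whose return is a coin toss
already needs order $\epsilon^{-2}$ episodes. The derivation puts the variance
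of the average into Bernstein's inequality where the variance of one term
belongs. Here each term has range and variance $O(T^{k/2})$, and Lipschitz
constant $O(T^{k/2+1})$. Bernstein's inequality on a grid then gives uniform
accuracy $\epsilon$ with probability $1-\delta$ from
$$
N=O\big(T^{k/2}\epsilon^{-2}\log\tfrac T{\epsilon\delta}\big)
$$
episodes. Theorem~\ref{plain} shows that the rate $T^{k/2}/\epsilon$ is valid
for the number of histories to keep, with the same estimator and without the
entropy and confidence terms.
\end{remark}

\subsection{Bounding the Size from Below}

Consider a class of reactive policies with two actions. We say that it has
{\em $k$ free coins} if, for some observations $o_1,\dots,o_k$, the vectors
$q=(\Pr(1|o_j,\pi))_{j\le k}$ include an open box
$J=J_1\times\dots\times J_k\subset(0,1)^k$. The table class is an example. By the
inverse function theorem, so is every smooth class of this kind whose
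parametrization has rank $k$ at some interior point.

Put $u=\lfloor T/(2k)\rfloor$ and $t=2u$. A {\em counting environment} shows
each $o_j$ for $t$ steps, records in its hidden state the number $s_j$ of times
that action $1$ was played on $o_j$, and pays at the end. Its histories have
$$
p_q(h)=\prod_jq_j^{s_j}(1-q_j)^{t-s_j}.
$$

\begin{theorem}
\label{lower}
For a class with $k$ free coins there are $c,L_0>0$ such that the following hold
whenever $L_0\le L\le T$.
\begin{enumerate}
\item[(i)] Take the counting environment with constant return $1$. If
$\sum_{i\le n}a_ip_q(h_i)$ is within $\epsilon$ of $V$ on the class, for
histories $h_i$ of this environment and real $a_i$ of either sign, then
$n\ge c\,(TL)^{k/2}$.
\item[(ii)] Any encoding from which all values can be recovered to within
$\epsilon$ uses at least $c\,L\,(TL)^{k/2}$ bits for some counting environment
with returns in $[0,1]$.
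\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=\lfloor\sqrt{uL/(16k)}\rfloor$. For $L_0\ge64k$ we have $T\le4ku$, and
therefore
$$
\sqrt u\le d\le u/2,\qquad 2kd^2/u\le L/8,\qquad d\ge c\sqrt{TL}.
$$

(i) Let $m=2d+1$. Consider the vectors $\phi\in(0,\pi/2)^k$ whose entries are
multiples of $\pi/m$ and satisfy $\sin^2\phi_j\in J_j$. For large $L_0$ there
are at least $c\,d^k$ of them. For two such vectors put
$$
\Gamma_{\phi\psi}=\prod_j\cos^t(\phi_j-\psi_j),\qquad
q_j(\phi,\psi)=\frac{\sin\phi_j\sin\psi_j}{\cos(\phi_j-\psi_j)} .
$$
The odds of $q_j$ equal $\tan\phi_j\tan\psi_j$, the geometric mean of the odds
of two points of $J_j$. So $q(\phi,\psi)\in J$. Moreover
$$
\Gamma_{\phi\psi}\,p_{q(\phi,\psi)}(h)=e_h(\phi)\,e_h(\psi),\qquad
e_h(\phi)=\prod_j\sin^{s_j}\phi_j\,\cos^{t-s_j}\phi_j .
$$
Thus $\Gamma'=\sum_ia_ie_{h_i}e_{h_i}^\top$ has rank at most $n$, and
$|\Gamma'-\Gamma|\le\epsilon\Gamma$ entry by entry. It follows that
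$\|\Gamma'-\Gamma\|\le\epsilon\|\Gamma\|$ in the spectral norm. It suffices to
show that $\Gamma$ has condition number below $1/\epsilon$, because $\Gamma'$ is
then nonsingular and $n\ge c\,d^k$.

The matrix $\Gamma$ is a principal submatrix of the $k$th tensor power of the
circulant matrix $(\cos^{2u}(\pi(a-a')/m))_{a,a'\in\mathbb Z_m}$. We have
$$
\cos^{2u}x=\sum_{|l|\le u}b_le^{2ilx},\qquad b_l=4^{-u}\binom{2u}{u+l}.
$$
So the eigenvalues of the circulant are $m\sum_{l\equiv l_0}b_l$, one for each
residue $l_0$ modulo $m$. The $b_l$ decrease in $|l|$ and sum to $1$. Each
eigenvalue is therefore at least $mb_d$. The largest is the row sum, $l_0=0$,
which is at most $mb_0+1$. This is at most $2mb_0$, since
$b_0\ge1/(2\sqrt u)\ge1/m$. Finally,
$$
\frac{b_0}{b_d}=\prod_{l=1}^d\Big(1+\frac{2l-1}{u-l+1}\Big)\le e^{2d^2/u}.
$$
By interlacing, the condition number of $\Gamma$ is at most $2^ke^{L/8}<e^L$.

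(ii) We first show that bounded polynomials of degree $d$, suitably scaled, are
value surfaces. Let $\beta_s(q)=\binom tsq^s(1-q)^{t-s}$, and consider the
Bernstein--Durrmeyer operator
$$
\mathcal BP=\sum_{s=0}^t\beta_s\cdot(t+1)\int_0^1\beta_sP .
$$
For $l\le t$, the Legendre polynomial of degree $l$ on $[0,1]$ is an
eigenfunction of $\mathcal B$~\cite{Derriennic}, with eigenvalue
$$
\frac{t!\,(t+1)!}{(t-l)!\,(t+l+1)!}=\prod_{j>t}\Big(1-\frac{l(l+1)}{j(j+1)}\Big).
$$
It is also an eigenfunction of $\mathcal DP=-(q(1-q)P')'$, with eigenvalue
$l(l+1)$. In the variables $x=2q-1=\cos\omega$ we have
$\mathcal DP=-P_{\omega\omega}+xP_x$. The inequalities of Bernstein and Markov
give $\|\mathcal D\|\le2d^2$ on polynomials of degree at most $d$, in the
uniform norm. On that space, therefore,
$$
\|\mathcal B^{-1}\|
=\Big\|\prod_{j>t}\Big(I-\frac{\mathcal D}{j(j+1)}\Big)^{-1}\Big\|
\le\prod_{j>t}\Big(1-\frac{2d^2}{j(j+1)}\Big)^{-1}\le e^{4d^2/t}.
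$$
Since $(t+1)\int_0^1\beta_s=1$, the coefficients of
$P=\mathcal B(\mathcal B^{-1}P)$ in the basis $\beta_s$ are at most
$e^{4d^2/t}\|P\|_\infty$ in absolute value.

Now apply this in each variable. If $P$ has degree at most $d$ in each of
$q_1,\dots,q_k$ and $|P|\le1$ on $[0,1]^k$, its coefficients in the basis
$\prod_j\beta_{s_j}(q_j)$ are bounded by $e^{L/8}$. Hence
$\frac12+\frac12e^{-L/8}P$ is the value surface of a counting environment with
returns $R(s_1,\dots,s_k)\in[0,1]$.

It remains to find many such $P$. Let
$\Phi(x)=\big(\frac{\sin(d+1)x}{(d+1)\sin x}\big)^2$ be the Fej\'er kernel, and
let $\phi_a=\pi a/(d+1)$. Then $\sum_{a=0}^d\Phi(x-\phi_a)=1$. For
$0<\phi_a<\pi/2$, the function $\Phi(\phi-\phi_a)+\Phi(\phi+\phi_a)$ is a
polynomial of degree $d$ in $q=\sin^2\phi$. It equals $1$ at $\phi_a$ and $0$ at
the other nodes in $(0,\pi/2)$. These polynomials are nonnegative and sum to at
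most $1$. Using their tensor products, we can prescribe arbitrary values in
$[-1,1]$ at $c\,d^k$ points of $J$ while keeping $|P|\le1$.

At each of these points the value can thus be set independently to any of at
least $e^{7L/8}/3$ levels spaced $3\epsilon$ apart. Different choices need
different encodings, so some encoding has at least $c\,d^kL$ bits. \qed
\end{proof}

A large enough sample has $\hat V$ as close to $V$ as we like. Part (i)
therefore shows that Theorem~\ref{weighted} is optimal for
$e^{-T}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. This
remains so if only additive error is required and negative weights are allowed.

\begin{corollary}
For $\Pi_k$, large $T$ and $e^{-T}\le\epsilon\le1/T$, describing $V$ to accuracy
$\epsilon$ takes $\Theta(L(TL)^{k/2})$ bits in the worst case over finite
environments with returns in $[0,1]$. A list of weighted histories, each stored
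by its counts, attains this bound.
\end{corollary}
\begin{proof}
The lower bound is part (ii). For the upper bound, apply Lemma~\ref{main} to
$V=\sum_h\Pr(h_e)R(h)p_\theta(h)$ and take a vertex, which has
$n=O((TL)^{k/2})$ terms. Each term is given by $2k$ counts and a coefficient of
at most $2\underline c^{-T}$. Drop the coefficients below $\epsilon/n$ and round
the others to powers of $1+\epsilon$. The total error is $O(\epsilon)$, and each
term takes $O(\log T+L)=O(L)$ bits. Rescale $\epsilon$ by a constant. \qed
\end{proof}

Theorem~\ref{plain} is optimal too.

\begin{theorem}
\label{lowerplain}
Let $\Pi_k$ be sampled by the uniform mixture, with $T$ large and
$\epsilon\ge e^{-cT}$. There is an environment in which any $n$ histories whose
ordinary estimator is uniformly within $\epsilon$ of $V$ satisfy
$n\ge c\,T^{k/2}/\epsilon$.
\end{theorem}
\begin{proof}
Take a counting environment whose return is an independent $\{0,1\}$ coin of
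mean $2\epsilon$, so that $V\equiv2\epsilon$. At $q^0=(\frac12,\dots,\frac12)$
the estimate is at least $\epsilon$. Some retained history therefore has return
$1$ and $w(q^0)\ge\epsilon$. Let $\hat q_j=s_j/t$ be its frequencies.

If some $\hat q_j$ were outside $[\underline c,1-\underline c]$, moving $q^0_j$
to the endpoint nearest $\hat q_j$ would multiply $w$ by at least
$(2\underline c^{\,\underline c}(1-\underline c)^{1-\underline c})^t$. The base
exceeds $1$. For small $c$ and large $T$ this contradicts $w\le CT^{k/2}$. So
$\hat q$ is a policy of the class.

The beta integral and Stirling's formula give
$$
p'\le C\prod_j\frac1{(t+1)\binom t{s_j}},\qquad
p_{\hat q}(h)\ge c\prod_j\frac1{\sqrt t\,\binom t{s_j}} .
$$
Hence $w(\hat q)\ge c\,T^{k/2}$. The estimate at $\hat q$ is at least
$w(\hat q)/n$ and at most $3\epsilon$. \qed
\end{proof}

The last two remarks test the hypotheses of Theorem~\ref{weighted}. They use the
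fact that, by a choice of returns, any positive combination of likelihoods is
proportional to an estimator $\hat V$.

\begin{remark}
The metric entropy condition of~\cite{PM} is not enough. Let the observations be
points $o\in Q$, and let $\Pr(1|o,\pi_\theta)=\frac12e^{-|\theta-o|}$. Both
log-probabilities are bounded and $1$-Lipschitz in $\theta$, so the covering
numbers are those of a class with $k$ parameters. A history that repeats $o$ and
action $1$ has likelihood proportional to $f_o(\theta)=e^{-T|\theta-o|}$.

Let $o$ run over a grid of mesh $a/T$, with the constant $a$ so large that
$\sum_{o'\ne o}f_{o'}(o)\le1/10$. Relative error $1/2$ forces
$\lambda_o\le1.65$ for every $o$. If some $\lambda_o$ were zero, the pruned sum
at $o$ would be at most $0.165$, which is too small. So all $\Omega(T^k)$
histories must be kept.
\end{remark}

\begin{remark}
For relative error, the floor $\underline c$ cannot be removed. Take $k=1$,
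$q\in(0,1)$, $x=q/(1-q)$ and $a=20$. Up to the factor $(1-q)^T$, the function
$f(x)=\sum_{s=0}^Ta^{-s^2}x^s$ is a positive combination of likelihoods. Suppose
that a pruned sum $\tilde f\le\frac32f$ omits the term $s$. At $x=a^{2s}$,
comparison term by term gives
$$
\tilde f(x)\le\frac{a^{-s}\tilde f(ax)+a^s\tilde f(x/a)}a
\le\frac9a\,a^{s^2}<\frac12f(x),
$$
where we used $\sum_{l\in\mathbb Z}a^{-l^2\pm l}\le3$. So all $T+1$ terms are
needed.

For error $\epsilon\max f$, the bound of Theorem~\ref{weighted} does extend to
tables with $\underline c=0$. Put $q_j=\sin^2\theta_j$. The identity
$|\sin(x+iy)|^2+|\cos(x+iy)|^2=\cosh2y$ shows that
$|p_{x+iy}(h)|\le e^{2T|y|^2}p_{q'}(h)$, for a table $q'$ that does not depend
on $h$. Hence $\sum_i|f_i(x+iy)|\le e^{2T|y|^2}\max f$. Now apply
Lemma~\ref{moments} on $O((1+T/L)^{k/2})$ polydiscs of radius $\sqrt{L/T}$.
\end{remark}

\section{Discussion and Future Work}

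We have separated the cost of collecting experience from the cost of keeping it.
For a regular class, the horizon enters both bounds as $T^{k/2}$, apart from a
logarithm in the first. The accuracy enters as $\epsilon^{-2}$ for collecting,
as $\epsilon^{-1}$ for keeping without weights, and as $\log^{k/2}(1/\epsilon)$
for keeping with weights. The last bound holds however the sample was obtained.
It preserves the estimator together with whatever statistical error that
estimator had.

All our results treat $k$ as fixed, and the constants grow quickly with it.
Their sharp dependence on $k$ is open, and it decides whether pruning is useful
for large policy classes. The procedure of Table~\ref{alg} uses only linear
algebra on a matrix of polynomial size, but it has $\log(NT/\epsilon)$ where the
optimal bound has $\log(1/\epsilon)$. We do not know whether that loss is real.
It would also be interesting to find the exponent of the horizon for classes
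between the Lipschitz ones, which can require $T^k$ histories, and the analytic
ones, which require $T^{k/2}$.

\begin{thebibliography}{99}
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da Fonseca, D.~M. Mount. Optimal bound on
the combinatorial complexity of approximating polytopes. In {\em SODA}, 2020.

\bibitem{BF} J.~Beck, T.~Fiala. ``Integer-making'' theorems. {\em Discrete
Applied Mathematics} 3, 1981.

\bibitem{Cohen} O.~I. Cohen. Query-oblivious coresets for softmax attention:
improved bounds and efficient constructions. arXiv:2609.06327, 2026.

\bibitem{Derriennic} M.-M. Derriennic. Sur l'approximation de fonctions
int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es.
{\em Journal of Approximation Theory} 31, 1981.

\bibitem{KMN} M.~Kearns, Y.~Mansour, A.~Y. Ng. Approximate planning in large
POMDPs via reusable trajectories. In {\em NIPS}, 1999.

\bibitem{LS} M.~Langberg, L.~J. Schulman. Universal $\epsilon$-approximators for
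integrals. In {\em SODA}, 2010.

\bibitem{LAK} E.~Liberty, A.~Andoni, E.~Kleiner. Nearly optimal attention
coresets. arXiv:2605.05602, 2026.

\bibitem{MWY} Y.~Ma, Y.~Wu, P.~Yang. On the best approximation by finite
Gaussian mixtures. arXiv:2404.08913, 2024.

\bibitem{Macbeath} A.~M. Macbeath. A theorem on non-homogeneous lattices.
{\em Annals of Mathematics} 56, 1952.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
{\em Duke Mathematical Journal} 29, 1962.

\bibitem{Mutti} M.~Mutti, S.~Del Col, M.~Restelli. Reward-free policy space
compression for reinforcement learning. arXiv:2202.11079, 2022.

\bibitem{PM} L.~Peshkin, S.~Mukherjee. Bounds on sample size for policy
evaluation in Markov environments. arXiv:cs/0105027, 2001.

\bibitem{Saunderson} J.~Saunderson. Sparsification of sums with respect to
convex cones. arXiv:2512.21812, 2025.

\bibitem{Tai} W.~M. Tai. Optimal coreset for Gaussian kernel density estimation.
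arXiv:2007.08031, 2020.

\bibitem{Zhang} C.-H. Zhang. Generalized maximum likelihood estimation of normal
mixture densities. {\em Statistica Sinica} 19, 2009.
\end{thebibliography}
\end{document}
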